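# Generalized Momentum Methods with Bounded Expected Suboptimality and Infinite Entropic Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a generalized momentum method (GMM) with additive Gaussian gradient noise. On a strongly convex quadratic, three properties coincide: the noiseless method converges, the expected suboptimality is bounded, and the entropic risk of suboptimality is finite for small risk aversion. We ask whether this remains true on a general smooth strongly convex objective, and show that it does not. Our results cover every GMM whose look-ahead parameter is bounded away from 1/2 from below and which beats gradient descent on quadratics by a large enough constant factor. This includes Polyak's heavy-ball method at large condition numbers.

We first construct an objective on which the noiseless method converges from every initialization and any prescribed number of moments of the suboptimality are arbitrarily close to their quadratic values, yet the entropic risk is infinite at every level of risk aversion. We then construct, for any $p>0$, an objective on which the stationary suboptimality has a tail of exact order $t^{-p}$. For $p>2$ its mean and variance converge, while its entropic value at risk grows exponentially with the iteration count. The power law persists under small changes of the parameters. We also determine the critical risk aversion for every objective with a scaling limit at infinity.

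## 1 Introduction

When a first-order method is run with constant parameters and noisy gradients, its suboptimality $S_k=f(x_k)-f(x_*)$ keeps fluctuating. Parameters are usually compared through the mean of $S_k$. Can and Gürbüzbalaban [1] proposed to compare them through the entropic risk and the entropic value at risk (EV@R), which also account for the tail. They studied the generalized momentum methods

$$x_{k+1}=(1+\beta)x_k-\beta x_{k-1}-\alpha\big(\nabla f(y_k)+w_{k+1}\big),\qquad y_k=(1+\gamma)x_k-\gamma x_{k-1},\tag{1}$$

with $\alpha>0$, $\beta,\gamma\ge0$ and noise $w_k$. Gradient descent (GD) has $\beta=\gamma=0$, the heavy-ball method (HB) has $\gamma=0$, and Nesterov's method has $\gamma=\beta$.

For a fixed objective and fixed parameters, consider three properties.

- **(C)** The noiseless method converges from every initialization.
- **(M)** The expected suboptimality is bounded in $k$.
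- **(R)** The infinite-horizon entropic risk is finite for some risk aversion $\theta>0$.

On quadratics with Gaussian noise, (C) and (R) are equivalent [1, Proposition 1 and Lemma E.1], and the equivalence of (C) and (M) is classical. For other strongly convex objectives, [1] derives all three from one Lyapunov inequality. In both settings, the risk is finite for the same reason that the mean is. This leads to two questions: (i) What decides whether the entropic risk is finite on a given objective? (ii) Can it be infinite when the method converges and performs well in expectation, and how heavy can the tail then be?

First, we answer (i) for objectives that have a scaling limit $f_\infty$ at infinity (Theorem 1). Property (R) for $f$ is equivalent to property (C) for $f_\infty$, and the critical $\theta$ is the reciprocal of a deterministic gain.

Second, we show that (C) and (M) together do not imply (R) (Theorem 2). The example is infinitely differentiable and two-dimensional, and its suboptimality has finite moments of all orders.

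Finally, our main result shows that Gaussian noise can produce a Pareto tail of any index on a smooth strongly convex objective in dimension three (Theorem 3). The noiseless method converges from almost every initialization, and the phenomenon occurs on an open set of parameters.

Theorems 2 and 3 apply whenever $\gamma\le\gamma_0<1/2$ and the rate on quadratics is at most $1-C_0/\kappa$, where $\kappa$ is the condition number and $C_0$ depends only on $\gamma_0$. Neither the threshold $1/2$ nor the order $1/\kappa$ can be improved (Remark 1).

### 1.1 Other Related Work

Gürbüzbalaban, Syed and Aybat [2] study an exponential risk of the cumulative suboptimality of GMM. They characterize its finiteness on quadratics and give sufficient conditions beyond them. The link between exponential costs and deterministic gains, which underlies Theorem 1, is classical [3].

Lessard, Recht and Packard [4] found a cycle of HB. Goujaud, Taylor and Dieuleveut [5] showed that every sufficiently fast tuning of HB cycles on a regular polygon for some objective. We take the polygon and the scale $1/\kappa$ from their work. Bou-Rabee [6] uses attracting versions of these cycles to prove slow mixing under Gaussian noise, and Hernanz [7] uses spirals to bound the rate of HB. A cycle alone does not make the risk infinite (Example 1). To keep the mean bounded we must also control all other orbits, which we do with a dissipation identity in the spirit of [8].

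Power laws in stochastic optimization are usually traced to multiplicative or heavy-tailed noise [9, 10]. Neither is present here. For nonlinear autoregressions, it is known that a noisy system can be stable when its noiseless version is not [11]. It is also well known that exponential growth for a geometrically distributed time produces a power law [12]. Our construction realizes this mechanism inside a momentum method on a convex problem. We know of no earlier separation of (M) from (R) for GMM with Gaussian noise on smooth strongly convex objectives.

#### Notations and Preliminaries

We write $\mathcal S_\mu^L(\mathbb R^d)$ for the $\mu$-strongly convex functions with $L$-Lipschitz gradient, and $\kappa=L/\mu$. We normalize $x_*=0$ and $f(0)=0$. A function is *homogeneous* if $f(tx)=t^2f(x)$ for $t>0$. The Euclidean norm is $|\cdot|$. We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle y,y'\rangle=\operatorname{Re}(y\overline{y'})$. The constants $c,C>0$ and $q\in(0,1)$ may change from line to line.

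#### Organization

Section 2 fixes the setting. Section 3 answers question (i), and Section 4 answers question (ii). The proofs are in the appendices.

## 2 Preliminaries and Background

### 2.1 Noisy GMM as a dynamical system

With the state $z_k=(x_k,x_{k-1})$, recursion (1) reads
$$z_{k+1}=T_f(z_k)+(-\alpha w_{k+1},0),$$
where $T_f$ is Lipschitz. We call $y_k$ the *query* at time $k$. The initialization $z_0\in\mathbb R^{2d}$ is deterministic. The following assumption holds throughout.

**Assumption 1.** The vectors $w_k$ are independent with law $\mathcal N(0,\sigma^2I_d)$, where $\sigma>0$.

We use two elementary facts.

**(F1)** Any state $z$ is sent to any state $z'$ in two steps by a unique pair of inputs $(w_1,w_2)$. This pair is continuous in $(z,z')$ and has norm at most $C(|z|+|z'|)$. The two-step transition density is therefore positive and continuous. If the laws of $z_k$ are tight, a stationary law exists by the Krylov–Bogolyubov argument. By Doob's theorem [13], it is unique and attracts every initialization in total variation. We then write $S_\infty$ for the stationary suboptimality.

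**(F2)** If $\beta\neq\gamma/(1+\gamma)$, a noiseless step with gradient value $g_0$ satisfies $|z_0|\le C(|y_0|+|y_1|+|g_0|)$. Indeed, for $g_0=0$ the map $z_0\mapsto(y_0,y_1)$ has determinant $\gamma-\beta(1+\gamma)$ in each coordinate.

On the quadratic $\frac\lambda2|x|^2$, the characteristic polynomial of GMM is
$$P_\lambda(s)=(s-1)(s-\beta)+\alpha\lambda\big((1+\gamma)s-\gamma\big).$$
The *rate on quadratics*, $\rho$, is the largest modulus of a root of $P_\lambda$ over $\lambda\in[\mu,L]$.

### 2.2 Entropic risk and EV@R

Following [1, 14], for $\theta>0$ and $\zeta\in(0,1)$ we set
$$\mathbf r_k(\theta)=\frac{2\sigma^2}{\theta}\log\mathbb E\,e^{\theta S_k/(2\sigma^2)},\qquad \mathbf r(\theta)=\limsup_{k\to\infty}\mathbf r_k(\theta),$$
$$\text{EV@R}_{1-\zeta}[S_k]=\inf_{\theta>0}\Big\{\mathbf r_k(\theta)+\frac{2\sigma^2}{\theta}\log\frac1\zeta\Big\}.$$
Jensen's inequality shows that (R) always implies (M).

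## 3 Main results for objectives with a scaling limit

Suppose that $f\in\mathcal S_\mu^L(\mathbb R^d)$ and that $f_\infty(x)=\lim_{t\to\infty}t^{-2}f(tx)$ exists for every $x$. Then $f_\infty$ is homogeneous and belongs to $\mathcal S_\mu^L(\mathbb R^d)$. Let $\tilde x_k$ be the iterates of (1) on $f_\infty$, started at zero and driven by deterministic inputs. Define
$$\tau_k=\max\Big\{f_\infty(\tilde x_k):\ \sum_{j=1}^k|w_j|^2\le1\Big\}.$$
Delaying the inputs shows that $\tau_k$ is nondecreasing. Let $\tau_\infty\in(0,\infty]$ be its limit. The next result is proved in Appendix A.

**Theorem 1.** *For any parameters and any $z_0$, the following hold.*

*(a) If $\theta\tau_k>1$, then $\mathbf r_k(\theta)=\infty$. Consequently,*
$$\text{EV@R}_{1-\zeta}[S_k]\ge2\sigma^2\tau_k\log(1/\zeta).\tag{2}$$

*(b) We have $\tau_\infty<\infty$ if and only if noiseless GMM on $f_\infty$ converges from every initialization. If it has a bounded orbit that stays away from zero, then $\tau_k\ge ck$.*

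*(c) If $\theta\tau_\infty<1$, then $\sup_k\mathbf r_k(\theta)<\infty$.*

For quadratics, $1/\tau_\infty$ is the threshold $2\min_iu_i$ of [1, Proposition 1].

**Example 1.** For ridge-regularized logistic regression, $f_\infty$ is the regularizer, so the critical $\theta$ does not depend on the data. The cycling example of [4] also has a quadratic scaling limit, on which the method is stable. That example satisfies (R) but not (C).

## 4 Main results for accelerated choices of parameters

Fix $\gamma_0\in[0,1/2)$. Throughout this section $C_0$ is a sufficiently large constant that depends only on $\gamma_0$. We do not optimize it.

**Assumption 2.** The parameters satisfy $\gamma\le\gamma_0$ and $\rho\le1-C_0/\kappa$.

Polyak's tuning has $\gamma=0$ and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, so it qualifies for all large $\kappa$. Our first separation shows that infinite risk can coexist with global convergence and nearly quadratic moments.

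**Theorem 2.** *Under Assumption 2, there are $\lambda\in(\mu,L)$ and infinitely differentiable objectives $f_R\in\mathcal S_\mu^L(\mathbb R^2)$, $R>0$, with the following properties.*

*(a) Noiseless GMM converges linearly on $f_R$ from every initialization.*

*(b) Fix $\sigma$ and $z_0$. Let $S_k^{\rm q}$ be the suboptimality on $\frac\lambda2|x|^2$ under the same noise. For every $n\ge1$,*
$$\sup_k\mathbb E|S_k-S_k^{\rm q}|^n=O(R^{-n})\qquad(R\to\infty).$$
*For large $R$ there is a unique stationary law, and $S_\infty$ has finite moments of all orders.*

*(c) We have $\tau_k\ge ck$, with $c$ independent of $R$. Hence $\mathbf r(\theta)=\infty$ for every $\theta>0$, and the EV@R of $S_k$ grows at least linearly in $k$.*

The scaling limit in Theorem 2 lies exactly on the boundary of stability. The next result needs no such coincidence and gives a polynomial tail.

**Theorem 3.** *Under Assumption 2, for every $p>0$ there is a homogeneous $f\in\mathcal S_\mu^L(\mathbb R^3)$ with the following properties.*

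*(a) Noiseless GMM converges linearly from Lebesgue-almost every $z_0$.*

*(b) For every $\sigma$ and $z_0$ there are $c,C>0$ such that, for all $t\ge2$,*
$$\mathbb P\{S_k>t\}\le Ct^{-p}\quad(k\ge0),\qquad\quad \mathbb P\{S_k>t\}\ge ct^{-p}\quad(k\ge C\log t).$$
*There is a unique stationary law, and both bounds hold for $S_\infty$.*

*(c) We have $\tau_k\ge ce^{ck}$ for $k\ge1$. In particular, $\mathbf r(\theta)=\infty$ for every $\theta>0$.*

*(d) For the same $f$, parts (a)–(c) hold for all parameters near $(\alpha,\beta,\gamma)$, with a tail index that depends continuously on the parameters.*

The proofs are in Appendix B. In Theorem 3, the first two coordinates carry a spiral that grows by a factor $\Lambda>1$ per turn. Along this spiral the third coordinate grows by a larger factor $\Gamma$. Once that coordinate becomes comparable to the others, the spiral starts to shrink. Noise keeps it small for $n$ turns with probability of order $(\Lambda/\Gamma)^n$, and the suboptimality then reaches order $\Lambda^{2n}$. Thus
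$$p=\frac{\log(\Gamma/\Lambda)}{2\log\Lambda}.\tag{3}$$
The main work is to show that there is no other route to large values.

**Corollary 1.** *Take $p>2$ in Theorem 3. On a relatively open set of parameters, the mean and variance of $S_k$ converge to finite limits and its conditional value at risk is bounded, while its EV@R grows exponentially at every confidence level.*

*Proof.* Part (b) makes $S_k^2$ uniformly integrable. The conditional value at risk at level $1-\zeta$ is at most $\mathbb ES_k/\zeta$. The rest follows from (2) and parts (c) and (d). ∎

**Remark 1 (Sharpness of Assumption 2).** GD with $\alpha=1/L$ has $\gamma=0$ and $\rho=1-1/\kappa$. The triple momentum method [15] has $\rho=1-\kappa^{-1/2}$ and
$$\gamma=\frac{\rho^2}{(1+\rho)(2-\rho)}<\frac12.$$
Both converge on every function in $\mathcal S_\mu^L(\mathbb R^d)$, so Theorem 1 gives $\tau_\infty<\infty$ for them. Hence the order $1/\kappa$ is sharp, and $C_0$ must diverge as $\gamma_0\uparrow1/2$.

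## 5 Conclusion

Beyond quadratics, finite entropic risk is a stability requirement of its own. It follows neither from global convergence nor from bounded moments. Every sufficiently accelerated GMM with $\gamma\le\gamma_0<1/2$ turns Gaussian noise into a Pareto tail on some smooth strongly convex objective. Risk-averse tuning of these methods therefore needs a certificate that holds beyond quadratics, such as the matrix inequality used in [1].

## A Proofs of Section 3

### A.1 Proof of Theorem 1

By the Arzelà–Ascoli theorem, $t^{-1}\nabla f(t\,\cdot)\to\nabla f_\infty$ locally uniformly. Hence $\nabla f-\nabla f_\infty=o(|x|)$ and $f-f_\infty=o(|x|^2)$ at infinity. Let $z_j$ and $\tilde z_j$ be trajectories on $f$ and $f_\infty$ with the same initialization and inputs. Induction gives, for every $n$, every $\varepsilon>0$ and all $j\le n$,
$$|z_j-\tilde z_j|^2+|f(x_j)-f_\infty(\tilde x_j)|\le\varepsilon\Big(|z_0|^2+\sum_{i\le j}|w_i|^2\Big)+C_{n,\varepsilon}.\tag{4}$$

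**(a)** Write $w=(w_1,\dots,w_k)$. For some $\varepsilon>0$, the trajectory started at zero satisfies $\theta f_\infty(\tilde x_k)>(1+\varepsilon)|w|^2$ on an open cone of inputs. Starting at $z_0$ instead changes $\tilde x_k$ by a bounded amount. By (4), $\theta S_k\ge|w|^2$ on that cone outside a ball, so the Gaussian integral diverges. Only $\theta\le1/\tau_k$ can therefore contribute to the EV@R. Since $\mathbf r_k\ge0$, this gives (2).

**(b)** Write $T=T_{f_\infty}$. Suppose first that every orbit has $\inf_k|T^kz|=0$. By compactness of the sphere and homogeneity, every orbit halves its norm within a bounded number of steps. Hence $|T^Nz|\le|z|/4$ for some $N$ and all $z$, and all orbits converge. Since $T$ is Lipschitz,
$$|\tilde z_{k+N}|\le\tfrac14|\tilde z_k|+C\sum_{j=1}^N|w_{k+j}|.$$
Iterating and applying Cauchy–Schwarz gives $\tau_\infty<\infty$. Using (4) as well, we obtain for $f$ and fixed $z_0$
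$$|z_k|\le C+C\sum_{j\le k}q^{k-j}|w_j|.\tag{5}$$

Otherwise some orbit $\tilde z_k$ stays away from zero. If it is unbounded, (F1) gives $\tau_\infty=\infty$. If it is bounded, the path $(j/n)\tilde x_j$, $0\le j\le n$, is produced from the zero state by inputs of size $O(1/n)$. Their total energy is $O(1/n)$, and one of the last two iterates has norm at least $c$. Hence $\tau_n\ge cn$.

**(c)** By (b), estimate (5) holds. Fix $n$ and set
$$Z=\sum_{j\le k}\min(1,q^{k-n-j})\,|w_j|^2.$$
Square (5) and average over the $n$ times preceding $k$. This gives a time $i\in[k-n,k]$ with $|z_i|^2\le C+CZ/n$, where $C$ does not depend on $n$. If $k<n$, take $i=0$.

By (F1), the recursion on $f_\infty$ reaches $z_i$ from zero with energy at most $C|z_i|^2$. The definition of $\tau_\infty$ and (4) yield
$$S_k\le(\tau_\infty+\varepsilon)\big(C|z_i|^2+Z\big)+C_{n,\varepsilon}.$$
For large $n$ and small $\varepsilon$, this is at most $\tau'Z+C$ with $\theta\tau'<1$. Therefore
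$$\mathbb Ee^{\theta S_k/(2\sigma^2)}\le C\prod_{j\ge0}\big(1-\theta\tau'\min(1,q^{j-n})\big)^{-d/2}<\infty.\qquad∎$$

## B Proofs of Section 4

Fix $\gamma_1\in(\gamma_0,1/2)$. In the next lemma and in Appendices C.1 and C.2, $o(1)$ refers to $C_0\to\infty$, uniformly under Assumption 2. Lemmas B.1–B.3 are proved in Appendix C.

**Lemma B.1.** *There are an even integer $K$ and $\lambda\in(\mu,L)$ with the following properties. Put*
$$\omega=\frac{2\pi}K,\qquad\xi=e^{i\omega},\qquad D=\beta-\alpha\gamma\lambda,\qquad m=-\frac{P_\lambda(\xi)}{\alpha((1+\gamma)\xi-\gamma)}.$$

*(a) The quantities $\omega$, $1-\beta$, $\alpha\lambda$, $\mu/\lambda$ and $\lambda/L$ are $o(1)$. Moreover,*
$$0<|m|\le(\gamma_0+o(1))\lambda\omega,\qquad m=-i|m|(1+O(\omega)).$$

*(b) There is a positive definite quadratic form $V$ such that every GMM step with gradient value $\lambda y_k+e_k$ satisfies*
$$V(z_{k+1})-V(z_k)=\alpha^2\big(|e_k|^2-|m|^2|y_k|^2\big)-D\,|x_{k+1}-2x_k\cos\omega+x_{k-1}|^2.\tag{6}$$

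The sequence $x_k=\xi^k/(1+\gamma-\gamma\bar\xi)$ has queries $y_k=\xi^k$ and solves GMM with $e_k=m\xi^k$. We call it *the cycle* and denote its initial state by $X_*\in\mathbb C^2$. With $V(\cdot,\cdot)$ the real bilinear form of $V$, define
$$a(X)=\frac{V(X,X_*)}{V(X_*)},\qquad c_*=\frac{\alpha^2}{V(X_*)}.$$

**Lemma B.2.** *There are a homogeneous $h:\mathbb C\to\mathbb R$, smooth away from zero, and disjoint sectors $\Sigma_j$ around the rays $\mathbb R_+\xi^j$, $j\bmod K$, with the following properties. Let $f_0(y)=\frac\lambda2|y|^2+h(y)$.*

*(a) Everywhere $|h|\le\frac12|m||y|^2$ and $|\nabla h|\le|m||y|$. On $\Sigma_j$ we have $\nabla h(y)=m\xi^{2j}\bar y$. Also $c\lambda I\preceq\nabla^2f_0\preceq C\lambda I$, with $c,C$ depending only on $\gamma_0$.*

*(b) Every orbit of $T_{f_0}$ tends to zero or has a positive multiple of $X_*$ as a limit point.*

*(c) Consider $K$ steps with $e_j=m\xi^{2j}\bar y_j+\tilde e_j$. Then*
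$$a(X_K)=a(X_0)+c_*\sum_{j=0}^{K-1}\langle\tilde e_j,m\xi^j\rangle.\tag{7}$$
*For $\tilde e=0$, the map $M:X_0\mapsto X_K$ fixes $X_*$ and has spectral radius less than one on $\ker a$.*

Each objective below is $C^1$ and smooth outside a point or a line. Its Hessian lies between $c\lambda I$ and $C\lambda I$, with constants depending only on $\gamma_0$. By Lemma B.1(a), it belongs to $\mathcal S_\mu^L$ when $C_0$ is large.

### B.1 Proof of Theorem 2

Let
$$f_R(y)=\tfrac\lambda2|y|^2+e^{-R/|y|}h(y).$$
This function is $C^\infty$. Its Hessian is $\lambda I+e^{-R/|y|}\nabla^2h+O(|m|)$, uniformly in $R$, and $|m|=o(\lambda)$. This gives the required Hessian bounds. Its scaling limit is $f_0$, for which the cycle is an orbit. Theorem 1 gives (c).

Put $s=R/|y|$ and $e(y)=\nabla f_R(y)-\lambda y$. Then
$$|e(y)|\le e^{-s}(1+s/2)\,|m||y|\le e^{-s/2}|m||y|\le|m||y|^2/R.\tag{8}$$
By (6), a noiseless step decreases $V$ by at least
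$$\alpha^2|m|^2|y|^2(1-e^{-s})\ge c\min(|y|^2,R|y|).$$
Write $\|z\|=V(z)^{1/2}$. Using (F2) and the Lipschitz continuity of $T_{f_R}$, we obtain
$$\|z_{k+2}\|\le\|z_k\|-c\min(\|z_k\|,R)+C(|w_{k+1}|+|w_{k+2}|),$$
with constants independent of $R$. Setting the noise to zero proves (a).

Choose $R_0$ with $e^{-cR_0}\,\mathbb Ee^{C(|w_1|+|w_2|)}\le1/2$. For $R\ge R_0$,
$$\mathbb E\big[e^{\|z_{k+2}\|}\mid z_k\big]\le\tfrac12e^{\|z_k\|}+C.$$
Thus $\mathbb Ee^{\|z_k\|}$ is bounded uniformly in $k$ and $R\ge R_0$. Together with (F1), this gives the claims about the stationary law.

The recursion on $\frac\lambda2|x|^2$ is stable. By (8), its state $z_k^{\rm q}$ satisfies
$$|z_k-z^{\rm q}_k|\le\frac CR\sum_{j<k}q^{k-j}|y_j|^2.$$
Also $|f_R(x)-\frac\lambda2|x|^2|\le|m||x|^3/R$. Hölder's inequality completes the proof of (b). ∎

### B.2 Proof of Theorem 3

**A scalar oscillator.** Put
$$s_j=\sin\big(\omega(j+\tfrac12)\big),\qquad\lambda_j=\lambda+\frac{\operatorname{Im}\big(me^{i\omega(j+1/2)}\big)}{s_j}.$$
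Since $K$ is even, $|s_j|\ge\sin(\omega/2)$. Hence $|\lambda_j-\lambda|\le2\gamma_1\lambda$ and $\lambda_j\in(\mu,L)$.

Consider scalar GMM with states $U_j\in\mathbb R^2$, queries $u_j$ and gradient values $\lambda_ju_j+\tilde e_j$. For $\tilde e=0$ it has a periodic solution with $u_j=s_j$, namely the imaginary part of $e^{i\omega/2}$ times the cycle. Let $U_*$ be its initial state and $M'$ the $K$-step matrix. The eigenvalues of $M'$ are $1$ and
$$\det M'=\prod_j(\beta-\alpha\gamma\lambda_j)\in(0,1).$$
Here each factor is positive by Lemma B.1(a), and is less than one because $\rho<1$.

Let $b$ be the linear form with $bM'=b$ and $b(U_*)=1$. Then
$$b(U_K)=b(U_0)+\sum_jb_j\tilde e_j$$
for some coefficients $b_j$. Two inputs can produce any state, so $b_{j_0}\ne0$ for some $j_0$. We decompose states as $U=tU_*+U^\perp$ with $t=b(U)$.

**The objective.** We make the following choices in order.

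1. Take a smooth, compactly supported $\psi$ with $|\psi''|\le1$ and $\psi(s)=s^2/2$ for $|s|\le1$.

2. Take $\varepsilon_1>0$ such that, starting in the box $\mathcal B=\{|t|\le4/5,\ |U^\perp|\le\varepsilon_1\}$, the unforced oscillator has all queries in $[-9/10,9/10]$. By (F2), there is $C_1$ such that $|U_0|\le C_1\max(|u_0|,|u_1|)$ for any scalar step whose gradient has modulus at most $3\lambda|u_0|$. Take $\eta\in(0,1/3)$ such that $|U|\le3C_1\eta$ implies $U\in\mathcal B$ and $|t|\le1/4$.

3. Take a smooth $g\le1/K$ that equals $1/K$ for $|s|\le\eta$ and is constant for $|s|\ge2\eta$. Define
$$g_j(s)=g(s)+c_*(\lambda_j-\lambda)(\operatorname{Re}m)\big(2\psi(s)-s\psi'(s)\big).$$
The second term is bounded and vanishes for $|s|\le1$. Make the constant so negative that $g_j(s)\le-2$ for $|s|\ge2\eta$. Then $g_j\le1/K$ everywhere.

4. Let $\Theta_j(\arg y)\in[0,1]$ be a smooth cutoff supported in $\Sigma_j$ and equal to one on a smaller sector $\Sigma'_j$ around $\mathbb R_+\xi^j$. With $s=u/|y|$, set
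$$G(y,u)=\sum_j\Theta_j(\arg y)\Big[(\lambda_j-\lambda)|y|^2\psi(s)+\frac{\operatorname{Im}(\bar\xi^{2j}y^2)}{2c_*\operatorname{Im}m}\,g(s)\Big].$$
The factor $\operatorname{Im}(\bar\xi^{2j}y^2)$ vanishes on the ray. We can therefore take the supports so narrow that $|\partial_u^2G|\le(\gamma_1+\frac12)\lambda$. Direct differentiation gives
$$c_*\langle\nabla_yG(\xi^j,u),m\xi^j\rangle=g_j(u).\tag{9}$$

5. Take a smooth odd $Y_0$ that is nonnegative on $[0,1/3]$ and equals $0$ on $[0,\eta/4]$, $1$ on $[\eta/2,1/3]$ and $-1$ on $[2/3,1]$. For $p'\in[p/2,2p]$ and a large constant $\bar C$, put
$$Y(t)=(1+2p')t+\bar CY_0(t).$$
Take a smooth, compactly supported $\psi_1$, affine in $p'$, with $\psi_1(0)=0$ and $b_{j_0}\psi_1'(ts_{j_0})=Y(t)$ for $|t|\le1$. Set
$$G_1(y,u)=\Theta_{j_0}(\arg y)\,|y|^2\psi_1(u/|y|).$$

Both $G$ and $G_1$ are homogeneous, and they do not depend on $u$ where $|u|/|y|$ is large. Extended by zero to $y=0$, they have Lipschitz gradients of size $O(|y|)$. For small $\delta>0$, define on $\mathbb C\times\mathbb R$
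$$f(y,v)=f_0(y)+\tfrac\lambda2v^2+\delta\,G(y,v/\sqrt\delta)+\delta^2G_1(y,v/\sqrt\delta).$$
Its Hessian is $\operatorname{diag}(\nabla^2f_0,\lambda+\partial_u^2G)+O(\sqrt\delta)$, which satisfies the required bounds.

We work in the coordinate $u=v/\sqrt\delta$ and write states as $(X,U)\in\mathbb C^2\times\mathbb R^2$. The planar and scalar parts then follow GMM with the respective gradient values
$$\nabla f_0+\delta\nabla_yG+\delta^2\nabla_yG_1\qquad\text{and}\qquad\lambda u+\partial_uG+\delta\,\partial_uG_1.\tag{10}$$
The planar noise $w_k'$ and the rescaled scalar noise $w_k''$ are independent Gaussians. The scalar gradient is $\lambda u+O(|y|)$, so
$$|U_k|\le Cq^k|U_0|+C\sum_{j<k}q^{k-j}\big(|X_j|+|w''_{j+1}|\big).\tag{11}$$

**The spiral.** On the cone
$$\mathcal C_j=\big\{(y,u):y\in\Sigma_j',\ |u|\le\tfrac\eta4|s_j||y|\big\},$$
the objective is a quadratic form in $y$ plus a quadratic form in $u$. While successive queries lie in $\mathcal C_0,\mathcal C_1,\dots$, the two parts therefore evolve linearly and separately. Their $K$-step matrices are $M_\delta=M+O(\delta)$ and $M'_\delta=M'+O(\delta)$.

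First-order perturbation of the simple eigenvalue $1$, using (7), (9) and $Y'(0)=1+2p'$, gives the eigenvalues
$$\Lambda=1+\delta+O(\delta^2),\qquad\Gamma=1+(1+2p')\delta+O(\delta^2).$$
All other eigenvalues lie in the open unit disk. Let $X_\delta=X_*+O(\delta)$ be a right eigenvector for $\Lambda$, and let $\hat b$ be a left eigenvector for $\Gamma$. The queries of the orbit of $(X_\delta,0)$ lie in the interiors of the cones.

**All other orbits.** A *pseudo-orbit* is a sequence that obeys the noiseless recursion up to additive errors. The error in step $k\to k+1$ is at most $\delta^2|X_k|$ in the planar state and at most $\delta^2(|X_k|+|U_k|)$ in the scalar state.

It makes a *run of length $n$ from time $i$* if its query at time $i+j$ lies in $\mathcal C_j$ for $0\le j<nK$, and $|U_{i+nK}|\le|U_*|\,a(X_{i+nK})$.

**Lemma B.3.** *Take $\bar C$ large and then $\delta$ small, uniformly in $p'$. There are $C$ and $q<1$ such that every pseudo-orbit on $\{0,\dots,k\}$ satisfies one of the following.*

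*(I) $|X_k|\le Cq^k|X_0|$.*

*(II) It makes a run of some length $n\ge1$ from a time $i\le k-nK$, and*
$$|X_i|\le Cq^i|X_0|,\qquad|X_k|\le Cq^{k-i-nK}|X_{i+nK}|.$$

*An infinite pseudo-orbit either has $X_k\to0$ geometrically or makes runs of every length from some fixed time.*

The right side of (3) is continuous in $p'$ and equals $p'+O(\delta)$. We fix a small $\delta$ and choose $p'$ so that (3) holds, that is, $\Lambda/\Gamma=\Lambda^{-2p}$. From now on constants may depend on $\delta$, $\sigma$ and $z_0$.

**Proof of (a).** If $X_k\to0$ geometrically, then so does $U_k$, by (11). Otherwise Lemma B.3 gives a time $i$ with $\Gamma^n|\hat b(U_i)|=O(\Lambda^n)$ as $n\to\infty$. Hence $\hat b(U_i)=0$.

Outside a null set, $T_f$ is $C^1$ with Jacobian determinant $\pm\det(\beta I-\alpha\gamma\nabla^2f)$. This is nonzero by Lemma B.1(a). Preimages of null sets are therefore null, and almost no orbit meets the hyperplane $\hat b(U)=0$.

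**Proof of (b): upper bound.** Call step $j$ *quiet* if $|w_j|\le c|X_{j-1}|$. Choose $c$ so small that the noise in a quiet step moves the state by at most $\frac12\delta^2|X_{j-1}|$. After a step that is not quiet, $|X_j|\le C|w_j|$.

Fix $k$. Apply Lemma B.3 from the end of the last step up to $k$ that is not quiet, or from time zero if there is none. Define
$$Z_i=1+\sum_{j\le i}q^{i-j}|w_j|+\sum_{j>i}\Lambda^{-(j-i)/K}|w'_j|.$$
Each moment of $Z_i$ is bounded uniformly in $i$. In case (I), $|X_k|\le CZ_k$. In case (II), linearity during the run gives
$$|X_{i+nK}|\le C\Lambda^nZ_i,\qquad|X_k|\le Cq^{l}\Lambda^nZ_i,\qquad l=k-i-nK.$$
It also gives
$$\Gamma^{-n}\hat b(U_{i+nK})=\hat b(U_i)+N_{i,n},$$
where $N_{i,n}$ is a fixed linear combination of $w''_{i+1},\dots,w''_{i+nK}$.

The Gaussian variable $N_{i,n}$ is independent of $(U_i,Z_i)$. Its variance is at least the contribution of the first period, which is a positive constant. A run forces
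$$|\hat b(U_i)+N_{i,n}|\le C(\Lambda/\Gamma)^nZ_i.$$
Given $(U_i,Z_i)$, this event has probability at most $C\Lambda^{-2pn}Z_i$.

We sum over $l$ and $n$, using $\mathbb E[Z_i;Z_i>A]\le C\min(1,A^{-2p-1})$:
$$\mathbb P\{|X_k|>t\}\le Ct^{-2p}+C\sum_{l\ge0}\sum_{n\ge1}\Lambda^{-2pn}\min\Big(1,\big(q^l\Lambda^n/t\big)^{2p+1}\Big).$$
The inner sum is at most $C(q^l/t)^{2p}$, so $\mathbb P\{|X_k|>t\}\le Ct^{-2p}$.

The same bound holds for $U_k$. This follows from (11) and a union bound over the events $|X_j|+|w''_{j+1}|>ct\,q^{-(k-j)/2}$. Hence $\mathbb P\{S_k>t\}\le Ct^{-p}$. The laws of $z_k$ are tight, so (F1) applies.

**Proof of (b): lower bound.** By tightness and (F1), the density of $z_i$ is bounded below on each compact set, uniformly in $i\ge2$. Let $k=i+nK$. Restrict to the event that $|w_{i+j}|\le j$ for all $j\ge1$. It has a fixed positive probability and is independent of $z_i$.

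Run the *linear* recursion of the cones from $z_i$. Decompose its state after $l$ periods into the coefficient $A_l$ of $(X_\delta,0)$, the coordinate $B_l=\hat b(U)$, and the stable part $E_l$. On our event,
$$A_l=\Lambda^l(A_0+O(1)),\qquad B_l=\Gamma^{l-n}B_n+O(1+l),\qquad|E_l|\le C(|E_0|+l).$$
Require that $|A_0-R|\le1$, $|E_0|\le1$ and $|B_n|\le\Lambda^n$. For all $l\le n$, the state is then within $C\Lambda^l$ of $R\Lambda^l(X_\delta,0)$, with $C$ independent of $R$ and $n$. For a large fixed $R$, all queries lie in the cones. The linear and true recursions thus agree, and $S_k\ge c\Lambda^{2n}$.

Given the noise, the condition on $B_n$ says that $B_0$ lies in an interval of length $2(\Lambda/\Gamma)^n$ inside a fixed bounded set. Hence
$$\mathbb P\{S_k\ge c\Lambda^{2n}\}\ge c\Lambda^{-2pn}\qquad(k\ge nK+2).$$
Taking the least $n\ge1$ with $c\Lambda^{2n}>t$ proves the lower bound. Both bounds pass to $S_\infty$ by convergence in total variation.

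**Proof of (c).** The state $(X_\delta,0)$ is reachable from zero in two steps, and its orbit grows by a factor $\Lambda$ per period. Thus $\tau_k\ge c\Lambda^{2k/K}$, and Theorem 1(a) applies.

**Proof of (d).** For nearby parameters $(\alpha',\beta',\gamma')$, add $(\gamma'-\gamma)(x_k-x_{k-1})$ to both entries of the state. In the new variables, the query is given by the original formula. The update differs from the original one by small multiples of the state and of the gradient, separately in the planar and scalar parts. The planar gradient is $O(|X|)$. Hence, for parameters close enough, noiseless and quiet steps are pseudo-orbit steps, and Lemma B.3 applies.

The other facts used above are:

- stability of the recursion on $\frac\lambda2|x|^2$;
- invertibility of $\beta I-\alpha\gamma\nabla^2f$;
- the location of the eigenvalues of $M_\delta$ and $M'_\delta$;
- the interior position of the queries of the spiral.

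All four persist under small changes of the parameters. So (a)–(c) hold with the index (3), which varies continuously. ∎

## C Proofs of Supplementary Results

### C.1 Proof of Lemma B.1

Since $\rho<1$, we have $\beta-\alpha\gamma\mu<1$ and $P_L(-1)=2+2\beta-(1+2\gamma)\alpha L>0$. Together these give $\alpha L<4$. If $\rho_1,\rho_2$ are the roots of $P_\mu$, then
$$0<\frac{1-\beta+\alpha\gamma\mu}{\alpha\mu}=\frac1{1-\rho_1}+\frac1{1-\rho_2}-1\le\frac{2\kappa}{C_0}.$$
Also $\kappa\ge C_0$. Hence $\alpha\mu$ and $|1-\beta|$ are at most $2\alpha L/C_0$.

Choose an even $K$ with $\frac14\le\omega^2\sqrt{C_0}/(\alpha L)\le1$. Then
$$\omega=o(1),\qquad\omega^2=o(\alpha L),\qquad\alpha\mu=o(\omega^2),\qquad1-\beta=o(\omega^2).$$
Put $t_0=\cos\omega$ and
$$Q=(1+t_0)^2-(1+2\gamma)^2(1-t_0)^2=4-2\omega^2+O(\omega^4).$$
Define $\lambda$ by
$$\alpha\lambda=\frac{(1+\beta)^2-\beta Q}{(1+\beta)(1+2\gamma)-\gamma Q}=\omega^2(1+o(1)).\tag{12}$$
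This proves the first sentence of (a).

For $|s|=1$ and $t=\operatorname{Re}s$, we have
$$|P_\lambda(s)|^2=\big((1+D)(t-1)+\alpha\lambda\big)^2+(1-D)^2(1-t^2),$$
$$|(1+\gamma)s-\gamma|^2=1+2\gamma(1+\gamma)(1-t).$$
Both $|P_\lambda(s)|^2-4D(t-t_0)^2$ and the second expression are affine in $t$. Comparing them at $t=\pm1$ shows that they are proportional exactly when (12) holds. Evaluating at $s=\xi$ identifies the factor:
$$|P_\lambda(s)|^2=\alpha^2|m|^2\,|(1+\gamma)s-\gamma|^2+D\,|s^2-2t_0s+1|^2.\tag{13}$$

Let $\nu=1-D=(\gamma+o(1))\omega^2$, which is positive because $\rho<1$. Write $P_\lambda(\xi)/\xi=a_0+i\nu\sin\omega$, where $a_0=O(\omega^2)$ is real. Differentiating (13) in $t$ at $t_0$ gives
$$(1+D)a_0=\nu^2t_0-\gamma(1+\gamma)\alpha^2|m|^2.$$
Since $\alpha^2|m|^2\le a_0^2+\nu^2$, it follows that $a_0=O(\nu^2)$. Hence $\alpha m=-i\nu\omega(1+O(\omega))$, which completes (a).

For (b), substitute $-\alpha e_k=x_{k+1}-(1+D-\alpha\lambda)x_k+Dx_{k-1}$. The right side of (6) becomes a quadratic form in $(x_{k+1},x_k,x_{k-1})$. By (13), each diagonal of its symmetric $3\times3$ matrix sums to zero. The form therefore equals $V(x_{k+1},x_k)-V(x_k,x_{k-1})$ for some quadratic form $V$.

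Summing (6) along the stable recursion with $e_k=0$ gives $V(z_0)\ge\alpha^2|m|^2\sum_k|y_k|^2$. By (F2), $V$ is positive definite. ∎

### C.2 Proof of Lemma B.2

We need a smooth $1$-periodic function $\chi_1$ with
$$\chi_1(0)=0,\qquad-1<\chi_1'\le1,\qquad\chi_1''\le1/\gamma_1,\qquad\{\chi_1'=1\}=J+\mathbb Z,$$
where $J$ is a closed interval with $0$ in its interior. To construct it, take on one period a function that first equals $-1+\varepsilon$, then rises with slope $1/\gamma_1>2$, and then equals $1$. For small $\varepsilon>0$, both constant pieces can have positive length while the mean is zero. Extend this function periodically, mollify it with a narrow kernel, translate it and integrate.

**(a)** Put $\chi(\varphi)=\omega\chi_1(\varphi/\omega)$ and $h(y)=|y|^2H(\arg y)$, where $H=\frac12\operatorname{Re}(me^{-2i\chi})$. Then
$$\nabla h(y)=\big[\operatorname{Re}(me^{-2i\chi})+i\chi'\operatorname{Im}(me^{-2i\chi})\big]\,y.\tag{14}$$
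Since $|\chi|\le\omega$, Lemma B.1(a) gives $\operatorname{Im}(me^{-2i\chi})<0$. Hence $|\nabla h|\le|m||y|$. For $y\neq0$, equality holds exactly on the sectors $\Sigma_j=\{\arg y\in\omega(j+J)\}$. There $\chi=\arg y-j\omega$ and $\nabla h=m\xi^{2j}\bar y$.

In the polar frame, $\nabla^2h$ has diagonal entries $2H$ and $2H+H''$ and off-diagonal entry $H'$. Here
$$H,\ H'=O(|m|)=o(\lambda),\qquad H''=\chi''\operatorname{Im}(me^{-2i\chi})+O(|m|).$$
The eigenvalues of $\nabla^2h$ thus lie in $[-(\gamma_0/\gamma_1+o(1))\lambda,\,C\lambda]$, which proves (a).

**(b)** By (6), $V$ is nonincreasing along orbits. If its limit is positive, the orbit has a nonzero limit point, along whose forward orbit $V$ is constant. On that forward orbit both terms of (6) vanish. The second term gives
$$y_k=c_+\xi^k+c_-\bar\xi^k,\qquad e_k=mc_+\xi^k+\bar mc_-\bar\xi^k.\tag{15}$$
The first then gives $\operatorname{Re}\big((m^2-|m|^2)c_+\bar c_-\xi^{2k}\big)=0$ for all $k\ge0$. Neither $m$ nor $\xi^2$ is real, so $c_+c_-=0$ and $e_0/y_0\in\{m,\bar m\}$.

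By the equality case of (14), $y_0$ lies in some $\Sigma_j$ and $e_0/y_0=me^{-2i\chi}$, which has negative imaginary part. Hence $c_-=0$ and $\chi=0$, so $\arg c_+\in\omega\mathbb Z$. This forward orbit consists of limit points and contains $|c_+|X_*$.

**(c)** Polarize (6) against the cycle. The last term vanishes, and $\langle m\xi^{2j}\bar y,m\xi^j\rangle=|m|^2\langle y,\xi^j\rangle$. This gives (7). In particular, $M$ preserves $a$.

For $\tilde e=0$, the form $V$ is nonincreasing. Any limit point of $M^nX$ therefore generates a solution of the form (15) with
$$mc_+\xi^k+\bar mc_-\bar\xi^k=m\bar c_+\xi^k+m\bar c_-\xi^{3k}\qquad(k\ge0).$$
The numbers $\xi,\bar\xi,\xi^3$ are distinct, so $c_-=0$ and $c_+$ is real. If $a(X)=0$, then $c_+=0$. Thus $M^n\to0$ on $\ker a$. ∎

### C.3 Proof of Lemma B.3

Constants in $O(\cdot)$ do not depend on $\delta$ or $p'$. The final constants $C$ and $q$ may depend on $\delta$. Since $|X_{k+1}|\le C|X_k|$, any number of steps that is bounded in terms of $\delta$ only changes $C$.

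**Step 1: the planar part decays or locks onto the cycle.** By (10), $X_{k+1}=T_{f_0}(X_k)+O(\delta)|X_k|$, whatever the value of $U_k$. Choose a norm $\|\cdot\|_*$ on $\ker a$ in which $M$ is a strict contraction. For $a(X)>0$, let
$$F(X)=\|X/a(X)-X_*\|_*.$$
Take $\varepsilon_0$ so small that $T_{f_0}^K=M$ on the open cone $\mathcal L=\{a>0,\ F<\varepsilon_0\}$.

By Lemma B.2(b), the orbit of every unit vector enters the open set $\{|X|<1/2\}\cup\mathcal L$. By compactness, for small $\delta$ the same is true of pseudo-orbits, within a bounded number of steps. By homogeneity, $|X_k|$ therefore decays geometrically until the first entry into $\mathcal L$.

After that entry, each period gives $F^+\le qF+O(\delta)$, where $+$ marks the value $K$ steps later. So the pseudo-orbit is in $\mathcal L$ at the start of every later period, and $F=O(\delta)$ after $O(\log(1/\delta))$ periods. From then on we call it *locked*.

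**Step 2: one locked period.** Rescale the state so that $a(X)=1$ at the start of the period. The planar queries are $y_j=\xi^j+O(\delta)$, so they lie in $\Sigma_j'$. The constant in this estimate does not depend on $\bar C$, once $\delta$ is so small that $\delta|\nabla_yG_1|\le|y|$. By (7), (9) and the Lipschitz continuity of $\nabla G$,
$$a^+=1+\delta\sum_jg_j(u_j)+O(\delta^2),\tag{16}$$
uniformly in $U$.

Call the period *damped* if $|u_j|>2\eta$ for some $j$. In a damped period, (16) and choice 3 give $a^+\le1-\delta/2$. In an undamped period, the scalar gradient has modulus at most $3\lambda|u_j|$, so
$$|U|\le2C_1\eta+O(\delta^2)(1+|U|).$$
By choice 2, an undamped period therefore starts with $U\in\mathcal B$ and $|t|\le1/4$.

Now let the period start anywhere in $\mathcal B$. By induction on $j$, the scalar queries are within $O(\delta)$ of those of the unforced oscillator. In particular, $|u_j|<|y_j|$ and $u_j=ts_j+O(|U^\perp|+\delta)$. The scalar gradient at step $j$ is
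$$\lambda_ju_j+\delta\,\partial_uG_1(y_j,u_j)+\frac{\operatorname{Im}(\bar\xi^{2j}y_j^2)}{2c_*|y_j|\operatorname{Im}m}\,g'(u_j/|y_j|).$$
The last term is $O(\delta)$, with a constant independent of $\bar C$. Applying $b$ and dividing by (16), we obtain for the next normalized state
$$t^+=t+\delta\big(2p't+\bar CY_0(t)+\mathcal E\big)+O(\delta|U^\perp|+\delta^2),\qquad (U^\perp)^+=(\det M')\,U^\perp+O(\delta).\tag{17}$$
Here $\mathcal E$ collects the contribution of $g'$ and the term $t\big(1-\sum_jg(u_j)\big)$. It satisfies $|\mathcal E|\le C_2$ with $C_2$ independent of $\bar C$, and it vanishes when all $|u_j|\le3\eta/4$. We take $\bar C=C_2+4p+1$.

**Step 3: there is at most one stage of growth.** If every locked period is damped, then (I) holds. Otherwise consider the first undamped period. It starts in $\mathcal B$ with $|t|\le1/4$. By (17), within $O(\log(1/\delta))$ further periods $U^\perp$ becomes $O(\delta)$, while $t$ moves by only $O(\delta\log(1/\delta))$. The bound on $U^\perp$ persists as long as $|t|\le4/5$.

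From this point, $\mathcal E=0$ whenever $|t|\le\eta/2$. Thus (17) shows that in each period:

- $t$ moves by $O(\delta)$;
- $|t|$ increases by at least $c\delta$ if $\eta/8\le|t|\le1/3$;
- $|t|$ decreases if $2/3\le|t|\le4/5$.

The normalized state therefore stays in $\mathcal B$. It passes in order through three stages, any of which may be empty.

1. While $|t|\le\eta/8$, the queries lie in the cones $\mathcal C_j$. These periods form a run, which may last forever.
2. At most $O(1/\delta)$ periods then have $\eta/8<|t|\le3/10$.
3. Afterwards $|t|>3/10$ permanently, so every period is damped.

Apart from the single run and a bounded number of steps, $|X_k|$ thus decays geometrically. This gives (II) if the run contains a full period before time $k$, and (I) otherwise. It also gives the statement about infinite pseudo-orbits. ∎
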